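# Robust nonparametric regression when most observations are symmetric outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression function at a point, given a quasi-uniform design and bounds on the function and its $p$th derivative, $p\ge2$. The errors are independent and symmetric, their laws may be unrelated, and only an evenly spread fraction $\alpha$ of them has scale at most $\sigma$. We find the minimax mean squared error, up to constants, for all $n$, $\alpha\le1/2$ and $\sigma$. If the inlier and outlier laws are unimodal, it has three regimes and is attained without knowing $\alpha$. Under further conditions, a one-step kernel version is asymptotically normal, with variance factor $\alpha^{-4/3}$ in place of the worst-case factor $\alpha^{-2}$ of monotone truncation.

## 1. Introduction

Kernel regression is usually protected against outliers by truncating the residuals in a local estimating equation (Härdle and Gasser, 1984; Hall and Jones, 1990; Fan et al., 1994). Later work lets the data choose the truncation or score function (Chichignoud and Lederer, 2014; Young et al., 2026), or allows a minority of adversarial responses (Zhao and Wan, 2024). For symmetric errors and a monotone truncation function, Zhao and Ma (2016) obtained a mean squared error (MSE) of order $n^{-4/5}$, together with asymptotic normality.

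Zhao and Ma intend their method for any proportion of outliers, and they illustrate it with outliers at fixed positions. Their theory, however, needs an error density that is Lipschitz in the covariate, which does not cover that example. It also does not say how accurate an estimator can be when the proportion $\alpha$ of inliers is small.

This last question has been studied in parametric models. With symmetric outliers, Huber's estimator in linear regression has squared error of order $1/(n\alpha^2)$ per parameter (d'Orsi et al., 2021). More is possible for normal observations with a common mean and unknown variances, of which $n\alpha$ are at most one (Chierichetti et al., 2014; Pensia et al., 2022; Devroye et al., 2023). If $n\alpha$ is at least logarithmic, the optimal squared error is $\max\{1/(n\alpha^{4/3}),1/(n^3\alpha^4)\}$ up to logarithmic factors (Liang and Yuan, 2020; Compton and Valiant, 2024). These two papers are the closest to ours. Compton and Schramm (2026) study a linear regression version.

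We solve the nonparametric problem with no logarithmic gap. Suppose that the second derivative is bounded, the inliers are evenly spread and have scale at most $\sigma$, and the inlier and outlier laws are symmetric and unimodal. We show that the minimax MSE at any point has the exact order

$$\min\left\{1,\ \left(\frac{\sigma^2}{n\alpha^{4/3}}+\frac{\sigma}{n^3\alpha^4}+\frac1{n^5\alpha^6}\right)^{4/5}\right\}.\tag{1}$$

No moments, densities or continuity of the error law in the covariate are needed. We also find the exact order without unimodality, and we obtain a normal limit whose variance improves on the worst case of every monotone truncation function by a factor of order $\alpha^{2/3}$.

## 2. Robust estimator and algorithm

Let $Y_i=m(x_i)+\epsilon_i$, $i=1,\ldots,n$. Fix $x\in[0,1]$ and an integer $p\ge2$. Let $\Sigma$ be the set of functions $g$ on $[0,1]$ such that $|g|\le1$ and $g^{(p-1)}$ is 1-Lipschitz. Let $\Sigma_0$ be an enumerated countable subset that is dense in the supremum norm.

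Put $\rho(u)=\log\cosh u$ and $\kappa(u)=\rho''(u)=\operatorname{sech}^2u$. Thus $\rho'=\tanh$ is a smooth truncation function. Choose a guess $\sigma_0>0$ of the inlier scale, and set

$$w(b)=\log\{3+|\log(b/\sigma_0)|\}\quad(b>0),\qquad w(0)=1.$$

For $t>0$, let $W_t=[x-t^{1/p},x+t^{1/p}]\cap[0,1]$, and cut $W_t$ into $J_p$ equal closed pieces. A *level* is a power of 2 in $[n^{-p},2]$. The estimator is built from pairwise tests, in the manner of Le Cam (1973) and Birgé (2006).

1. For $g,\bar g\in\Sigma_0$, find the largest level $t$ with $\max_{W_t}|g-\bar g|\ge t$. This is the level of the pair. If there is none, the pair has level 0 and is not compared. Otherwise, let $I$ be the leftmost piece of $W_t$ throughout which $|g-\bar g|\ge t/2$. Let $N$ be the number of design points in $I$.

2. Let the trimming parameter $b$ run over the powers of 2 in $[n^{-p},\infty)$, and write $\tau=t/b$. Put $H_b=\tau^{1/p}$ for $b\le t$ and $H_b=w(b)$ for $b>t$. With sums over $x_i\in I$, compute $Z_b(g)=\sum\kappa[\{Y_i-g(x_i)\}/b]$ and
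$$T_b^0=\frac{\sum\left(\rho[\{Y_i-\bar g(x_i)\}/b]-\rho[\{Y_i-g(x_i)\}/b]\right)}{\tau\sqrt{NH_b}}\qquad(b\ge t),$$
$$T_b^1=\frac{Z_b(g)-Z_b(\bar g)}{(\tau\wedge1)\sqrt{H_b\{Z_b(g)+Z_b(\bar g)+H_b\}}}\qquad(\text{all }b).$$

3. Say that $g$ *beats* $\bar g$ if $N>0$ and the supremum and infimum of these statistics have a positive sum.

4. The *index* of $g$ is the largest level of a pair $(g,\bar g)$ in which $g$ does not beat $\bar g$. Let $\widehat g$ be the first member of $\Sigma_0$ with the smallest index, and report $\widehat g(x)$.

The piece $I$ exists for a constant $J_p$ depending only on $p$. Indeed, $d=g-\bar g$ satisfies $|d|\le2t$ on $W_t$ by maximality of $t$. The usual interpolation inequality then gives $|d'|\le C(t/|W_t|+|W_t|^{p-1})\le C't/|W_t|$ there.

We write $\widehat m_U(x)$ for the result, and $\widehat m_S(x)$ for the version that uses only the statistics $T^0_b$. Neither depends on the proportion of outliers.

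The two kinds of statistics complement each other, as the median and the mode do in Pensia et al. (2022). Outliers that are dense near the curve carry information, which $T^0_b$ extracts. When they are sparse, the inliers stand out in a thin tube around the curve, and $T^1_b$ detects this.

## 3. Minimax and asymptotic properties

Let $0<\alpha\le1/2$ and $\sigma\ge0$. We use the following conditions.

**C1** The design satisfies $0\le x_1<\cdots<x_n\le1$ and, for a constant $D\ge1$, $1/(Dn)\le x_{i+1}-x_i\le D/n$ and $\max(x_1,1-x_n)\le D/n$.

**C2** $m\in\Sigma$.

**C3** The errors are independent, and $\epsilon_i$ has law $\alpha_iP_i+(1-\alpha_i)Q_i$ with $\alpha_i\in[0,1]$. Here $P_i$ and $Q_i$ are symmetric about zero, and $P_i([-\sigma,\sigma])\ge1/2$. Every set $J$ of consecutive indices satisfies $\sum_{i\in J}\alpha_i\ge\alpha|J|-2$.

**C4** Each $P_i$ and $Q_i$ is unimodal, that is, a mixture of uniform laws on $[-v,v]$, $v\ge0$.

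Condition C3 covers randomly positioned outliers ($\alpha_i=\alpha$) and outliers at fixed positions ($\alpha_i\in\{0,1\}$). Independent symmetric errors with bounded variances satisfy it with $\alpha=1/2$. Condition C4 allows normal and Cauchy outliers with arbitrary scales. Below, $c$ and $C$ are positive constants that depend only on $p$ and $D$, unless stated otherwise. Define

$$r_S(w)=\left\{\frac{w\sigma^2}{n\alpha^2}+\frac1{(n\alpha^2)^{2p+1}}\right\}^{p/(2p+1)},$$

$$r_U(w)=\left\{\frac{w\sigma^2}{n\alpha^{4/3}}+\frac{\sigma^{2-2/p}}{n^3\alpha^4}+\frac1{n^{2p+1}\alpha^{2p+2}}\right\}^{p/(2p+1)}.$$

Theorems 1–3 hold for every $n$ and every $x\in[0,1]$. All proofs are in Appendix A.

**Theorem 1.** *Under Conditions* C1–C3,

$$\mathrm{MSE}\{\widehat m_S(x)\}\le C\min[1,r_S^2\{w(\sigma)\}].$$

For $p=2$ and fixed $\alpha,\sigma$, this is the familiar order $n^{-4/5}$ of Zhao and Ma (2016, Theorem 4), with no relation required between the error laws. It is the benchmark for our main result.

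**Theorem 2.** *Under Conditions* C1–C4,

$$\mathrm{MSE}\{\widehat m_U(x)\}\le C\min[1,r_U^2\{w(\sigma)\}].$$

The factor $w(\sigma)$ is bounded if $\sigma=0$ or if $\sigma_0$ is within a constant factor of $\sigma$. A worse guess costs an iterated logarithm of the ratio, in the first term only.

**Theorem 3.** *Let $\check m$ be any estimator of $m(x)$, possibly depending on $\alpha$ and $\sigma$, and assume Condition* C1.

(a) *The supremum of its MSE under Conditions* C2–C3 *is at least $c\min\{1,r_S^2(1)\}$.*

(b) *The supremum of its MSE under Conditions* C2–C4 *is at least $c\min\{1,r_U^2(1)\}$. This remains true if every $P_i$ is $N(0,\sigma^2)$ and every $Q_i$ is normal.*

Hence both upper bounds are minimax when $w(\sigma)$ is bounded, and $p=2$ gives (1). For fixed $\sigma>0$, uniformly consistent estimation is possible under C1–C3 exactly when $n\alpha/n^{1/2}\to\infty$, and under C1–C4 exactly when $n\alpha/n^{1/4}\to\infty$. For $\sigma=0$, the latter condition becomes $n\alpha/n^{1/(2p+2)}\to\infty$.

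The rate differs from the one suggested by using the location bound in a window. Take $p=2$ and $\sigma=0$. Treating the Taylor remainder as inlier noise suggests the order $h^4\max\{1,(nh\alpha^{4/3})^{-3}\}$ for a window of length $h\ge1/(n\alpha)$. At best this is $n^{-4}\alpha^{-5}$, whereas (1) gives $n^{-4}\alpha^{-24/5}$.

For a normal limit, we add one Newton step (Bickel, 1975). Let $\sigma_0=\sigma>0$, and let $\widehat P$ be the Taylor polynomial at $x$, of degree $p-1$, of the curve $\widehat g$ that defines $\widehat m_U$. Define

$$\psi(u)=(\alpha^{1/3}+2\operatorname{sech}^2u)\tanh u.$$

For a kernel $K$ and bandwidth $h$, put $u_i=(x_i-x)/h$, $K_i=K(u_i)$, $v_i=(1,u_i,\ldots,u_i^{p-1})^{\rm T}$ and $\widehat\eta_i=\{Y_i-\widehat P(x_i)\}/\sigma$. With $e_1$ the first unit vector, set

$$\widetilde m(x)=\widehat m_U(x)+\sigma e_1^{\rm T}\Big\{\sum K_i\psi'(\widehat\eta_i)v_iv_i^{\rm T}\Big\}^{-1}\sum K_i\psi(\widehat\eta_i)v_i.$$

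The step is omitted if the matrix is singular. Let

$$a_i=E\psi'(\epsilon_i/\sigma),\qquad A=\sum K_ia_iv_iv_i^{\rm T},\qquad\delta=(nh\alpha^{4/3})^{-1/2}.$$

In the next condition, $\alpha$, $\sigma$, $h$, $m$ and the error laws may vary with $n$.

**C5** The kernel is fixed, takes values in $[0,1]$, vanishes outside $[-1,1]$ and is bounded away from zero on $[-1/2,1/2]$. Further, $h\le1$, $\delta\to0$ and $h^p=O(\sigma\delta)$. The smallest eigenvalue of $A$ is at least a fixed positive multiple of $\sum_{|u_i|\le1}a_i$.

This allows the bandwidth that balances bias and variance. The eigenvalue requirement is automatic if $\alpha$ is fixed or the errors are identically distributed.

**Theorem 4.** *Assume Conditions* C1–C5. *Let $R_i$ be the remainder at $x_i$ of the Taylor polynomial of $m$ at $x$ of degree $p-1$, and put*

$$B_n=e_1^{\rm T}A^{-1}\sum K_ia_iR_iv_i,\qquad L_n=\sigma e_1^{\rm T}A^{-1}\sum K_i\psi(\epsilon_i/\sigma)v_i,\qquad S_n^2=\operatorname{var}(L_n).$$

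*Then $\widetilde m(x)-m(x)=B_n+L_n+o_p(\sigma\delta)$ and $B_n=O(h^p)$. For large $n$,*

$$S_n^2\le\frac{C\sigma^2}{nh\alpha^{4/3}},\tag{2}$$

*where $C$ depends only on $p$, $D$ and $K$. If also $\liminf S_n/(\sigma\delta)>0$, then $\{\widetilde m(x)-m(x)-B_n\}/S_n\to N(0,1)$ in distribution.*

The last condition holds, for example, if $\alpha$ is fixed and $E\psi^2(\epsilon_i/\sigma)$ is bounded away from zero.

The variance in Theorem 5 of Zhao and Ma (2016) is proportional to $E\psi_0^2/\{nh(E\psi_0')^2\}$, where $\psi_0$ is bounded, smooth and nondecreasing. No such $\psi_0$ can match (2) uniformly in $\alpha$. To see this, let $\phi_s$ be the $N(0,s^2)$ density, and take the error density $f=\alpha\phi_\sigma+(1-\alpha)\phi_s$ with $s=\sigma/\alpha$. Then $\phi_s/2\le f\le2\phi_s$. Integration by parts and the Cauchy–Schwarz inequality give

$$E\psi_0'\le2\int\psi_0'\phi_s\le\frac2s\Big(\int\psi_0^2\phi_s\Big)^{1/2}\le\frac2s(2E\psi_0^2)^{1/2}.$$

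Thus $E\psi_0^2/(E\psi_0')^2\ge\sigma^2/(8\alpha^2)$, however the trimming parameter is chosen.

## 4. Discussion

When inliers are scarce, the shape of the outlier laws determines what can be achieved. Under symmetry alone, monotone truncation attains the minimax order. Under unimodality, it is better to combine truncation with counts in thin tubes. Theorem 3(a) shows that this gain is impossible if Condition C4 is simply removed.

Our estimator searches over a class of curves, and we give no efficient implementation. It also uses known bounds on $m$ and its $p$th derivative. We have not determined whether the factor $w(\sigma)$ can be removed when nothing is known about $\sigma$. The case $p=1$ and multivariate covariates are not covered.

## Appendix A. Proofs

### A.1. Preliminaries

For a given $b$, write $\eta_i=\epsilon_i/b$ and $k_i(y)=E\kappa(\eta_i-y)$. Symmetry makes $k_i$ even and $E\rho'(\eta_i)=0$. Since $\rho$ is Lipschitz, no moments are needed for

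$$E\{\rho(\eta_i-y)-\rho(\eta_i)\}=\int_0^{|y|}(|y|-u)k_i(u)\,du\ge0.\tag{3}$$

Under C4, $k_i$ is a mixture of the functions

$$q_v(y)=\frac{\tanh(y+v)-\tanh(y-v)}{2v}=\frac{\sinh2v}{v(\cosh2y+\cosh2v)},\qquad q_0=\kappa.\tag{4}$$

Each $q_v$ decreases on $[0,\infty)$ and has integral one there, and $q_v(0)=\tanh(v)/v$. Therefore, for $y\ge0$,

$$q_v(y)\le\min(1/v,1/y),\qquad q_v(y)\ge cq_v(0)\ge c'\min(1,1/v)\quad\text{if }y\le1.\tag{5}$$

The mixing law of $P_i$ gives mass at least $1/4$ to $[0,4\sigma]$, because wider uniform laws give $[-\sigma,\sigma]$ mass at most $1/4$. Applying (4) with $v\le4$, we obtain, for $b\ge\sigma$,

$$k_i(0)-k_i(y)\ge c\alpha_i\min(y^2,1),\qquad -k_i''(0)\ge c\alpha_i.\tag{6}$$

**Lemma 1.** *Let $t,b>0$ and $\tau=t/b$, and let $I$ be an interval of length at most $2t^{1/p}$. Let $\mathcal F$ consist of the functions $d$ on $I$ such that $|d|\le4t$ and $d^{(p-1)}$ is 2-Lipschitz. Suppose that $|c_i|\le1$ and that $\varphi\in C^1$ satisfies*

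$$|\varphi'|\le1,\qquad\sum_{x_i\in I}\sup_yE\varphi'(\eta_i-y)^2\le V.$$

*If $\tau>1$, assume these two bounds for $\varphi$ as well. Put*

$$X(d)=\sum_{x_i\in I}c_i[\varphi\{\eta_i-d(x_i)/b\}-\varphi(\eta_i)].$$

*For $H\ge\max(1,\tau^{1/p})$, with probability at least $1-Ce^{-H}$,*

$$\sup_{d\in\mathcal F}|X(d)-EX(d)|\le C(\tau\wedge1)(\sqrt{VH}+H).$$

*Proof.* For $e\le t$, the class $\mathcal F$ has a supremum norm $e$-net of log-cardinality at most $C(t/e)^{1/p}$. This is Theorem 2.7.1 of van der Vaart and Wellner (1996), after rescaling $I$ to the unit interval. Take $e=2^{-j}(t\wedge b)$ for $j\ge0$, so that the log-cardinality is at most $C2^{j/p}H$. Let $d_j$ be a nearest net point to $d$, and put $d_{-1}=0$.

The increment $X(d_j)-X(d_{j-1})$ is a sum of independent terms bounded by $C2^{-j}(\tau\wedge1)$. Its variance is at most $C4^{-j}(\tau\wedge1)^2V$. This follows from the bounds on $\varphi$ when $j=0$ and $\tau>1$, and from those on $\varphi'$ otherwise.

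By Bernstein's inequality and a union bound, all centered increments at stage $j$ are at most

$$C2^{-j}(\tau\wedge1)\{(V2^{j/p}H)^{1/2}+2^{j/p}H\}$$

in absolute value, except with probability $2\exp(-2^{j/p}H)$. Both series are summable in $j$, since $p>1$. ∎

### A.2. Proof of Theorems 1 and 2

Let $r=r_S\{w(\sigma)\}$ for Theorem 1 and $r=r_U\{w(\sigma)\}$ for Theorem 2. In both cases $r\ge(n\alpha)^{-p}$. Statements about $T_b^1$ concern Theorem 2 only.

Fix a level $t=\gamma r$, with $\gamma$ larger than a suitable constant, and a piece $I$ of $W_t$. By C1 and C3,

$$N\asymp nt^{1/p},\qquad N\alpha\ge c\gamma^{1/p}\ge4,\qquad\sum_{x_i\in I}\alpha_i\ge N\alpha/2.$$

Consider the statistics for this $(t,I)$, with $g=m$ and any $\bar g\in\Sigma$ such that

$$t/4\le|\bar g-m|\le4t\quad\text{on }I.\tag{7}$$

Denote their numerators by $U_b^0$ and $U_b^1$. Put $z_b=EZ_b(m)=\sum k_i(0)$ and

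$$\mu_b^0=\frac{EU_b^0}{\tau\sqrt{NH_b}},\qquad\mu_b^1=\frac{EU_b^1}{(\tau\wedge1)\sqrt{H_b(z_b+H_b)}}.$$

All of these are nonnegative, by (3) and (4).

**Step 1: one statistic has a large mean.** We claim that

$$\sup\mu^2\ge c\gamma^{1/(2p)},\tag{8}$$

where the supremum is over the statistics in use.

For Theorem 1, let $b$ be the smallest power of 2 not below $\max(\sigma,t)$. Then $k_i\ge\alpha_i\kappa(2)/2$ on $[0,1]$, and (3) gives

$$(\mu_b^0)^2\ge c\tau^2N\alpha^2/H_b.$$

If $\sigma\le t$, then $\tau=H_b=1$, and this is at least $c\gamma^{1/p}$. If $\sigma>t$, then $b<2\sigma$ and $H_b\le Cw(\sigma)$, and it is at least $c\gamma^{2+1/p}$.

For Theorem 2, first suppose that $\sigma>t$, and take the same $b$. Then

$$G:=\tau^2N\alpha^{4/3}/H_b\ge c\gamma^{2+1/p}\ge1.$$

By (3), (5) and (6), $EU_b^0\ge c\tau^2z_b$ and $EU_b^1\ge c\tau^2N\alpha$. If $z_b\ge N\alpha^{2/3}$, the first bound gives $(\mu_b^0)^2\ge cG$. Otherwise $z_b+H_b\le2N\alpha^{2/3}$, because $G\ge1$, and the second gives $(\mu_b^1)^2\ge cG$.

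Now suppose that $\sigma\le t$. Put $b_0=\max\{\sigma,(n\alpha)^{-p}\}$, and let $b$ be the smallest power of 2 not below $\min(t,\gamma^{1/2}b_0)$. Then $\max(\sigma,n^{-p})\le b\le t$ and

$$M:=N\alpha/H_b\asymp n\alpha b^{1/p}\ge\gamma^{1/(2p)}.$$

Let $z'=\sum k_i(\tau/4)$. By (6), $EU_b^1\ge z_b-z'\ge cN\alpha\ge cH_b$. Hence

$$(\mu_b^1)^2\ge\frac{(z_b-z')^2}{H_b\{z'+C(z_b-z')\}}\ge c\min(M,MN\alpha/z').\tag{9}$$

If $z'=0$, this proves (8). Otherwise we also use the monotone statistic with trimming parameter $t$. By (5),

$$q_{v/b}(\tau/4)\le(4/\tau)\min(t/v,1)\le(C/\tau)q_{v/t}(0).$$

Mixing over $v$ and summing gives $z_t\ge c\tau z'$. Since $EU_t^0\ge cz_t$ and $H_t=1$,

$$(\mu_t^0)^2\ge c\tau^2z'^2/N.\tag{10}$$

Finally, $r^{2+1/p}\ge b_0^{2-2/p}/(n^3\alpha^4)$ and $b\le2\gamma^{1/2}b_0$. Therefore

$$\frac{\tau^2z'^2}N\Big(\frac{MN\alpha}{z'}\Big)^2=\tau^2M^2N\alpha^2\asymp\frac{t^{2+1/p}n^3\alpha^4}{b^{2-2/p}}\ge c\gamma.$$

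So one of $\tau^2z'^2/N$ and $MN\alpha/z'$ is at least $c\gamma^{1/3}$. Together with (9) and (10), this proves (8).

**Step 2: uniform control of the fluctuations.** Let $\lambda\ge2$. Since $H_b\ge1$ and $\sum_be^{-2H_b}\le C$, we have $\sum_be^{-\lambda H_b}\le Ce^{-\lambda}$.

Apply Lemma 1 with $H=\lambda H_b$, first to $\rho$ with $V=N$, and then to $\kappa$ with $V=4z_b$. The latter choice is valid because $|\kappa'|\le2\kappa$, $\kappa\le1$ and $k_i(y)\le k_i(0)$. Apply Bernstein's inequality to $Z_b(m)$ as well. With probability at least $1-Ce^{-\lambda}$, for all statistics in use and all $\bar g$ satisfying (7),

$$|U_b^0-EU_b^0|\le C\tau\sqrt{\lambda NH_b},$$

$$|U_b^1-EU_b^1|\le C\lambda(\tau\wedge1)\sqrt{H_b(z_b+H_b)},$$

$$|Z_b(m)-z_b|\le z_b/2+C\lambda H_b.$$

In the first line we used the trivial bound $8\tau N$ when $\lambda H_b>N$.

Since $Z_b(\bar g)=Z_b(m)-U_b^1$ and $EU_b^1\ge0$, the quantity $Z_b(m)+Z_b(\bar g)+H_b$ is within a factor $C\lambda$ of $z_b+H_b$. Thus every statistic satisfies $T\ge c\lambda^{-1/2}\mu-C\lambda^{3/2}$.

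Choose $\lambda=c'\gamma^{1/(8p)}$ with $c'$ small. By (8), with probability at least $1-C\exp(-c\gamma^{1/(8p)})$,

$$\sup T+\inf T\ge1\quad\text{for all }\bar g\text{ satisfying (7)}.\tag{11}$$

**Step 3: the selected curve.** For fixed $n$, and for $|g-\bar g|\le5t$ on $I$, the statistics are Lipschitz in $g$ in the supremum norm. The Lipschitz constant does not depend on $b$, $t$, $\bar g$ or the data, because $b\wedge t\ge n^{-p}$ and $H_b\ge1$. Hence there is a nonrandom $g_0\in\Sigma_0$ with $\|g_0-m\|_\infty\le n^{-p}/4$ such that replacing $m$ by $g_0$ changes each statistic by at most $1/4$.

Suppose that (11) holds for every piece at every level $t'\ge t$. Any opponent of $g_0$ at such a level satisfies (7) with $t'$ in place of $t$, so $g_0$ beats it. Thus $g_0$ has index below $t$, and so does $\widehat g$.

The statistics are antisymmetric, so one of $g_0$ and $\widehat g$ does not beat the other. Their pair therefore has level below $t$, which gives $\max_{W_t}|\widehat g-g_0|<t$. Summing the failure probabilities, we obtain

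$$\Pr\Big(\max_{W_t}|\widehat g-m|>2t\Big)\le C\exp\{-c(t/r)^{1/(8p)}\}.\tag{12}$$

This holds for every power of 2 with $t\ge r$, since it is trivial if $t>2$ or if $t/r$ is bounded. Integrating (12), and using $|\widehat g-m|\le2$, proves both theorems. ∎

### A.3. Proof of Theorem 3

We use the standard reduction to testing (Tsybakov, 2009, Chapter 2). Suppose that two priors put $m(x)$ in sets a distance $\Delta$ apart, and that the two marginal laws of the data have total variation distance at most $1-c$. Then the worst-case MSE is at least $c\Delta^2/8$. It suffices that their affinity $\int\sqrt{dP\,dQ}$ be bounded away from zero.

Fix a smooth function $B$ with $0\le B\le1$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$. Choose $c_1\le1/2$ such that

$$m_h(u)=c_1h^pB\{(u-x)/h\}$$

belongs to $\Sigma/2$ for all $h\le1$.

**Part (a).** Compare $m=0$ with $m=m_h$, where

$$h=\min\left(1,\max\left[\{\sigma^2/(n\alpha^2)\}^{1/(2p+1)},\,1/(n\alpha^2)\right]\right).$$

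Put $d_i=m_h(x_i)$. If $d_i\le\sigma$, let $\epsilon_i\sim N\{0,\sigma^2/(4\alpha^2)\}$. Otherwise use a two-sided geometric law, as in Chen and d'Orsi (2022):

$$\Pr(\epsilon_i=jd_i)=\alpha\{(1-\alpha)/(1+\alpha)\}^{|j|},\qquad j\in\mathbb Z.$$

Both laws give $[-\sigma,\sigma]$ mass at least $\alpha$. Conditioning on this interval and on its complement verifies C3.

For $d_i>0$, the affinities with the shifted laws are $\exp\{-\alpha^2d_i^2/(2\sigma^2)\}$ and $(1-\alpha^2)^{1/2}$, respectively. At most $Cnh$ of the $d_i$ are nonzero. The joint affinity is therefore at least

$$\exp\{-Cnh\alpha^2\min(1,h^{2p}/\sigma^2)\}\ge c.$$

The worst-case MSE is at least $ch^{2p}$, as required.

**Part (b).** Put

$$\ell=\max\{\sigma^{1/p},1/(n\alpha)\},\qquad b_0=\ell^p,\qquad\Lambda=n\ell\alpha^{4/3}.$$

Considering the two possible values of $\ell$ shows that

$$r_U(1)^{(2p+1)/p}\asymp\ell^{2p+1}\max(\Lambda^{-1},\Lambda^{-3}).\tag{13}$$

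Let $\varepsilon<1$ be a small constant, to be fixed in Case 3.

*Case 1: $\ell=\sigma^{1/p}$ and $\Lambda\ge\varepsilon^2$.* Give every error the density $f=\alpha\phi_\sigma+(1-\alpha)\phi_s$, with $s=\sigma\alpha^{-2/3}$. Since $f\ge\phi_s/2$ and $\phi_s\ge(\sigma/s)\phi_\sigma$, its Fisher information satisfies

$$\mathcal I=\int f'^2/f\le4\alpha^2s/\sigma^3+4/s^2=8\alpha^{4/3}/\sigma^2.$$

A shift by $d$ has affinity at least $1-\mathcal Id^2/8$. Take $h=\min(1,\ell\Lambda^{-1/(2p+1)})$, so that $nh\ge c$ and $\mathcal Inh^{2p+1}\le8$. Comparing zero with a small constant multiple of $m_h$ gives the bound $ch^{2p}$. By (13), this is enough.

*Case 2: either $n\alpha\le1$, or $\ell=1/(n\alpha)$ and $\Lambda\ge\varepsilon^2$.* Take $h=(2D)^{-1}\min\{1,1/(n\alpha)\}$. The support of $m_h$ contains at most $2/\alpha$ design points. Set $\alpha_i=0$ at these points and $\alpha_i=1$ elsewhere, which satisfies C3. Letting the outlier variance grow gives the bound $ch^{2p}$. Again this is enough.

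*Case 3: $n\alpha>1$ and $\Lambda<\varepsilon^2$.* We hide the inliers on a random curve that varies at many scales. The second moment argument adapts the unpredictable path method of Benjamini et al. (1998) and Arias-Castro et al. (2008). See Arias-Castro et al. (2006) for the related problem of detecting a smooth curve in uniform clutter. Put

$$s=\frac{\varepsilon b_0}{n\ell\alpha^2},\qquad h=\min\{1,(\varepsilon^2s^2/n)^{1/(2p+1)}\}.$$

We have $\varepsilon^2s^2/n=\varepsilon^4\ell^{2p+1}\Lambda^{-3}$ and $s=\varepsilon b_0\alpha^{-2/3}/\Lambda$. It follows that

$$h\ge1/(n\alpha),\qquad s\ge\max(\sigma,h^p).$$

By (13), it suffices to prove the bound $ch^{2p}$.

*The priors.* Divide the indices into consecutive blocks of size $\nu=\lfloor1/\alpha\rfloor$. In each complete block, choose one inlier uniformly among the first $\nu'=\lceil\nu/2\rceil$ indices. Inliers have $N(0,\sigma^2)$ errors, and all other observations have $N(0,s^2)$ errors. Every realization satisfies C3 and C4. Distinct inliers are at least $2\omega$ apart, where $\omega=1/(8Dn\alpha)$.

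Let $W=[x-h,x+h]$. Call a complete block *active* if it has a design point in $W$. With independent variables $V_i,V_{jk}$, uniform on $[-1,1]$, define

$$\zeta(u)=c_2\omega^p\sum_iV_iB\Big(\frac{u-x_i}\omega\Big),\qquad\xi(u)=c_2\sum_{j\ge0}2^{-j/2}(2^j\ell)^p\sum_kV_{jk}B\Big(\frac u{2^j\ell}-k\Big).$$

The sum in $\zeta$ runs over the inliers of the active blocks. In $\xi$, we keep only the integers $j,k$ with $[(k-1)2^j\ell,(k+1)2^j\ell]\subset W$.

At each scale, at most two bumps overlap, and $\sum2^{-j/2}<\infty$. So we can choose $c_2$, independently of $\varepsilon$, such that $\xi+\zeta\in\Sigma/2$ and $|\xi+\zeta|\le c_1h^p/4$. The two priors take

$$m=\iota m_h+\xi+\zeta,\qquad\iota=0,1.$$

They separate $m(x)$ by at least $c_1h^p/2$, and $|m|\le h^p$ under both.

*Reduction to a second moment.* Replace the means of all outliers by zero. At most $Cnh$ means change, so the conditional Kullback–Leibler divergence is at most $Cnh^{2p+1}/s^2\le C\varepsilon^2$. By Pinsker's inequality, each marginal law changes by at most $C\varepsilon$ in total variation. The observations outside the active blocks are now independent of the rest, and their law does not depend on $\iota$. We discard them.

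Let $f$ be the density of $c_2\omega^pV_i+N(0,\sigma^2)$, so that $f\le C/b_0$. Put $y_i=\iota m_h(x_i)+\xi(x_i)$. Let $\mathbb Q$ be the law under which the remaining observations are independent $N(0,s^2)$. Given $\xi$, their likelihood ratio with respect to $\mathbb Q$ is

$$\mathcal L_\xi=\prod_{\text{active blocks}}\frac1{\nu'}\sum_i\frac{f(Y_i-y_i)}{\phi_s(Y_i)},$$

where each sum runs over the first $\nu'$ indices of the block. For an independent copy $\bar\xi$, with corresponding values $\bar y_i$,

$$E_{\mathbb Q}(\mathcal L_\xi\mathcal L_{\bar\xi})=\prod_{\text{active blocks}}\Big\{1+\nu'^{-2}\sum_i(\Gamma_i-1)\Big\},\qquad\Gamma_i=\int\frac{f(y-y_i)f(y-\bar y_i)}{\phi_s(y)}dy.$$

We claim that $\Gamma_i\le Cs\,f_2(y_i-\bar y_i)$, where $f_2=f*f$ is a density bounded by $C/b_0$. If $\sigma=0$, this holds because the integrand vanishes outside $[-s,s]$. If $\sigma>0$, both shifted densities are mixtures of $\phi_\sigma(\cdot-a)$ with $|a|\le s$, and

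$$\phi_\sigma(y-a)\phi_\sigma(y-\bar a)=\phi_{\sqrt2\sigma}(a-\bar a)\,\phi_{\sigma/\sqrt2}\{y-(a+\bar a)/2\}.$$

The integral of the last factor against $1/\phi_s$ is at most $Cs$, since $\sigma\le s$. Mixing over $a$ and $\bar a$ proves the claim. As $\nu'\ge1/(4\alpha)$,

$$E_{\mathbb Q}(E_\xi\mathcal L_\xi)^2\le E\prod_i\big[1+Cs\alpha^2f_2\{\xi(x_i)-\bar\xi(x_i)\}\big],\tag{14}$$

with the product over all indices in active blocks.

*Bounding the second moment.* Expand (14), and consider the term for $i_1<\cdots<i_q$. Let $\Delta$ be the distance from $x_{i_q}$ to the set consisting of $\mathbb R\setminus W$ and, if $q>1$, the point $x_{i_{q-1}}$.

If $\Delta\ge2\ell$, choose $j\ge0$ with $\Delta/4<2^j\ell\le\Delta/2$, and let $k$ be an integer nearest to $x_{i_q}/(2^j\ell)$. The bump with indices $(j,k)$ equals one at $x_{i_q}$, is supported in $W$, and vanishes at $x_{i_1},\ldots,x_{i_{q-1}}$. So $V_{jk}$ affects only the last factor. Since $f_2$ is a density, averaging over $V_{jk}$ bounds that value of $f_2$ by $2^{-j(p-1/2)}/(2c_2b_0)$.

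If $\Delta<2\ell$, use $f_2\le C/b_0$. As $p\ge2$, in both cases the last value of $f_2$ can be replaced by the nonrandom bound

$$(C/b_0)\min\{1,(\ell/\Delta)^{3/2}\}.$$

For fixed earlier indices, these bounds sum over $i_q$ to at most $Cn\ell/b_0$. Here we use C1, $n\ell\ge1$, and the fact that at most $2\nu\le2n\ell$ active design points lie outside $W$. By induction, the terms of order $q$ contribute at most

$$(Cs\alpha^2n\ell/b_0)^q=(C\varepsilon)^q.$$

For small $\varepsilon$, (14) is therefore at most $1+C\varepsilon$. Both mixtures are then within $C\sqrt\varepsilon$ of $\mathbb Q$ in total variation. Fixing $\varepsilon$ small enough makes the distance between the two original marginal laws at most $1/2$. ∎

### A.4. Proof of Theorem 4

Take $b=\sigma$, and let sums run over the $N\asymp nh$ indices with $|u_i|\le1$. Put $\theta=\alpha^{1/3}$, $z=\sum k_i(0)$ and $a_+=\sum a_i$. Since $\psi=\theta\tanh-\kappa'$, we have

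$$\psi^2\le2\theta^2+8\kappa,\qquad|\psi'|+|\psi''|\le C\kappa.$$

By (6), $a_i=\theta k_i(0)-k_i''(0)\ge\theta k_i(0)+c\alpha_i$. As $N\alpha\theta\asymp\delta^{-2}\to\infty$, it follows that

$$a_+\ge c(N\alpha+\theta z),\qquad\sqrt z+1=O(\delta a_+).\tag{15}$$

*The variance.* Choose $p$ intervals in $[x-h/2,x+h/2]\cap[0,1]$ whose lengths and mutual distances are of order $h$. By Lagrange interpolation, for every unit vector $\beta$ we have $|\beta^{\rm T}v_i|\ge c$ throughout at least one of them. Condition C3 then shows that the smallest eigenvalue of $A$ is at least $cN\alpha$.

Since $a_i\le C$, this verifies the eigenvalue requirement in C5 when $\alpha$ is fixed. The same interpolation argument verifies it when all $a_i$ are equal.

Using $\theta^2=\alpha/\theta$ and $k_i(0)\le a_i/\theta$, we obtain

$$\sum K_i^2E\psi^2(\eta_i)v_iv_i^{\rm T}\preceq C\sum K_i\{\theta^2+k_i(0)\}v_iv_i^{\rm T}\preceq CA/\theta.$$

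Hence $S_n^2\le C\sigma^2/(\theta N\alpha)$, which is (2). Also $\sum K_i\psi(\eta_i)v_i=O_p(\delta a_+)$, because $E\psi(\eta_i)=0$ and $1/\theta\le C\delta^2a_+$.

*The expansion.* Condition C5 gives $h=o(\sigma^{1/p})$, so $n\sigma^{1/p}\alpha^{4/3}\to\infty$. The first term of $r_U$ therefore dominates. It equals $w(\sigma)(\sigma\delta)^2h$, so $r_U\{w(\sigma)\}=O(\sigma\delta)$.

Put $d=\widehat P-m$. By (12) and Taylor's theorem, with probability arbitrarily close to one, $d$ belongs on the kernel window to the class in Lemma 1, with $t$ a large constant multiple of $\sigma\delta$.

Differentiating (4) shows that $q_v(y)/q_v(0)$ and $q_v''(y)/q_v''(0)$ are both $1+O(y^2)$, uniformly in $v$. Since $q_v(0)>0$ and $q_v''(0)<0$, mixing gives, uniformly in $i$,

$$E\psi'(\eta_i-y)=a_i\{1+O(y^2)\},\qquad E\psi(\eta_i-y)=-a_iy\{1+O(y^2)\}.$$

Apply Lemma 1 entrywise to constant multiples of $\psi$ and $\psi'$, with $V=Cz$. Note also that the entries of $\sum K_i\psi'(\eta_i)v_iv_i^{\rm T}$ have variance at most $Cz$. By (15),

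$$\sum K_i\psi'(\widehat\eta_i)v_iv_i^{\rm T}=A+o_p(a_+),$$

$$\sum K_i\psi(\widehat\eta_i)v_i=\sum K_i\psi(\eta_i)v_i-\sigma^{-1}\sum K_ia_id(x_i)v_i+o_p(\delta a_+).$$

Now $d(x_i)=\beta^{\rm T}v_i-R_i$ for a random vector $\beta$ whose first entry is $\widehat m_U(x)-m(x)$. Moreover, $\|A^{-1}\|=O(1/a_+)$ by C5. Substituting into the definition of $\widetilde m(x)$ gives the stated expansion, and $|R_i|\le h^p$ gives $B_n=O(h^p)$.

*Normality.* The summands of $L_n$ are independent and centered, and they are bounded by $C\sigma/(N\alpha)=o(\sigma\delta)$. If $\liminf S_n/(\sigma\delta)>0$, the Lindeberg theorem completes the proof. ∎
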